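# ASAP Revisited: Anneal, Prune and Bound the Odds

Claude

*Autonomous unpublished manuscript*

## Abstract

The ASAP algorithm of Noy et al. selects a neural operation by annealing a softmax and discarding the entries that fall below a threshold. Its main theorem gives a schedule under which the best operation is returned with probability at least $1-\delta$. The known proof is indirect: it translates the algorithm into Successive Elimination and then builds a confidence interval for every operation. We give a direct proof from one inequality, a bound on the softmax odds of each operation against the best one. Summed over the operations, the inequality shows that the best one survives. Read term by term, it shows that the others are pruned. The proof takes half a page, includes its own concentration estimate, and keeps the original schedule and constants.

## 1. Introduction

Differentiable architecture search trains a weighted mixture of candidate operations and must eventually commit to one of them. In ASAP [1] this happens gradually, as a temperature decreases and operations of small weight are removed. Removal is irreversible, so one wants to know that noise in the gradients is unlikely to remove the best operation. Theorem 2 of [1] provides this guarantee.

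One difficulty in proving it is that the pruning test involves all the surviving operations, through the softmax normalizer. Noy et al. estimate the normalizer in terms of the current empirical leader, which brings them to the bandit analysis of [2]. That estimate goes in one direction only, so termination requires a further one (Section 4.2).

In this paper we divide by the weight of the true best operation instead. The normalizer cancels, and the resulting odds depend neither on the leader nor on earlier pruning. The ASAP schedule is exactly what is needed to keep these odds below $1/(N\theta_t)$, where $N$ is the number of operations and $\theta_t$ is the threshold. Both halves of the theorem then take one line each. Specifically, we obtain failure probability at most $\delta/2$, with no assumption on the dependence between different operations.

## 2. Related Work

**Guarantees for architecture search.** The closest work is [1], which contains the algorithm, the schedule, the theorem and the only earlier proof of it that we know. The later XNAS method [3] also removes operations during the search. It uses a different rule, with a deterministic guarantee about the best expert in hindsight.

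**Sequential selection.** The proof in [1] follows Even-Dar et al. [2], who analyze elimination through simultaneous confidence intervals with error budgets proportional to $1/t^2$. We keep these budgets, which are built into the schedule.

Comparing each competitor directly with the true best is an old idea, going back at least to Paulson [4]. Zhong and Hong [5] combine pairwise differences with an allocation of the error over time. Frazier [6] eliminates alternatives by thresholding a softmax, for normal samples and a given indifference zone. We apply the pairwise idea to the softmax of ASAP, where it makes the reduction to another algorithm unnecessary.

**Concentration.** Our probabilistic tools are classical. The exponential moment bound is due to Hoeffding [7], and we reproduce its standard second-derivative proof (see [8, Chapter 2]). Using Cauchy–Schwarz to add dependent sub-Gaussian variables is also standard.

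## 3. Method

We first recall the algorithm and state its guarantee. We then present the inequality from which the guarantee follows.

### 3.1. The ASAP algorithm

Fix operations $o_1,\dots,o_N$ with $N\ge2$, a learning rate $\eta>0$ and a grace temperature $\tau\in(0,\infty]$. The temperatures $T_t$ and thresholds $\theta_t$ are deterministic. Round $t\ge1$ is *active* if $T_t<\tau$.

Put $g_{t,i}=-\eta\nabla_{\alpha_{t,i}}\mathcal L_{\rm val}$ in active rounds and $g_{t,i}=0$ in the others. As in [1], the $g_{t,i}$ are modeled as random variables defined for all $t$ and $i$. The architecture weights, and their softmax over the surviving set $\mathcal O$, are

$$
\alpha_{t,i}=\sum_{s=1}^t g_{s,i},\qquad
\Phi_{t,i}=\frac{e^{\alpha_{t,i}/T_t}}{\sum_{o_j\in\mathcal O}e^{\alpha_{t,j}/T_t}}. \tag{1}
$$

The network weights enter only through the gradients, so we omit their updates.

> **Algorithm 1** (ASAP on one edge [1]).
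> Start with $\mathcal O=\{o_1,\dots,o_N\}$. For $t=1,2,\dots$, while $|\mathcal O|>1$: if round $t$ is active, update $\alpha$ and remove each $o_i\in\mathcal O$ with $\Phi_{t,i}<\theta_t$. Return $\mathcal O$.

Our proof applies whether or not the softmax is renormalized between removals within a round.

### 3.2. Annealing schedule and thresholding policy

In [1] the best operation is the one with the highest expected architecture weight. To make this precise, write $\Delta_{t,i}=\mathbb E[\alpha_{t,1}-\alpha_{t,i}]$. We call $o_1$ *best* if, for every $i\ne1$,

$$
\Delta_{t,i}\ge0\ \text{ for all }t,\qquad \Delta_{t,i}/t\not\to0. \tag{2}
$$

If the expected gradients are constant in time, this says just that $o_1$ has the unique largest expected update. The second condition is implicit in [1], where termination is deduced from the confidence radius for $\alpha_{t,i}/t$ tending to zero. We too use it only for termination.

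Temperatures are understood to be positive. Section 4.1 shows that the theorem is false if this convention, or either part of (2), is dropped.

**Definition 1.** An algorithm is *$(0,\delta)$-PAC* if, with probability at least $1-\delta$, it stops and returns the best operation alone.

**Theorem 2** (Noy et al. [1]). *Let $0<\delta<1$ and $\mathbf L>0$, and let $o_1$ be best. Suppose that, for each $i$, the gradients $\nabla_{\alpha_{t,i}}\mathcal L_{\rm val}$ are independent over $t$ and have absolute value at most $\mathbf L$. Let $\log(\nu_t)/t\to0$, and set*

$$
\theta_t=\nu_te^{-t},\qquad
T_t=\eta\mathbf L\rho_t\sqrt{\frac8t\log\frac{\pi^2Nt^2}{3\delta}},\qquad
\rho_t=\frac{t}{t+\log\frac1{N\nu_t}}. \tag{3}
$$

*Then Algorithm 1 is $(0,\delta)$-PAC.*

Positivity of $T_t$ means that $0<\theta_t<1/N$. The statement in [1] also admits finitely many rounds with $\nu_t=0$. A zero threshold prunes nothing, so the tests in those rounds can be ignored.

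### 3.3. Theoretical Analysis

The analysis rests on the odds

$$
R_{t,i}=e^{(\alpha_{t,i}-\alpha_{t,1})/T_t}.
$$

As long as $o_1$ and $o_i$ survive, $R_{t,i}=\Phi_{t,i}/\Phi_{t,1}$, whatever else has been pruned.

**Claim 1.** *With probability at least $1-\delta/2$,*

$$
R_{t,i}\le\frac{e^{-\Delta_{t,i}/T_t}}{N\theta_t}\qquad\text{for all }t\text{ and }i. \tag{4}
$$

The odds of the survivors add up to $1/\Phi_{t,1}$, so (4) keeps the best operation at or above the threshold. Each $\Phi_{t,i}$ is at most $R_{t,i}$, so (4) also drives every other operation below it. Section 6.1 of the supplementary material gives the complete proof of the claim and the theorem.

## 4. Examples and Comparison

This section explains the conventions of Section 3.2 and compares the two proofs. The proof of Theorem 2 does not use it.

### 4.1. The conventions are needed

The following examples are deterministic, with $\tau=\infty$ and $c=\eta\mathbf L$.

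**Positive temperature.** Take $N=3$, $\nu_t=1$ and $g_t=(c,0,0)$. Formula (3) gives $T_1<0$. Hence $\Phi_{1,1}<1/3<1/e=\theta_1$, and the best operation is pruned at once.

**A lead at all times.** Take $N=2$. Let $g_t=(0,c)$ until $o_1$ is pruned, and $g_t=(c,0)$ afterwards. Then $\Delta_{t,2}/t\to c$, yet $o_2$ is returned. Thus leading only in the long run is not enough.

**A growing lead.** Put $b_t=T_t\log\frac1{N\theta_t}$, and suppose that $0\le\Delta_{t,i}\le b_t$ for all $t$ and $i$. Any two weights then differ by at most $b_t$. Hence $1/\Phi_{t,i}\le Ne^{b_t/T_t}=1/\theta_t$, and nothing is ever pruned. Since $b_t>c$ by (3), this happens for $g_t=(c2^{-t},0,\dots,0)$, although $o_1$ is always strictly ahead.

Section 6.2 shows that the scale $b_t$ in the last example is asymptotically exact.

### 4.2. Comparison with the earlier proof

The proof in [1] has four stages:

1. A log-sum-exp estimate turns the pruning test into a comparison with the empirical leader.
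2. Hoeffding's inequality, which is quoted, gives a two-sided confidence interval for each weight.
3. The intervals are made simultaneous over time, and then over operations.
4. The Successive Elimination argument is applied to these intervals.

Our proof has no counterpart of the first stage and never refers to a leader. It replaces the intervals by the single one-sided bound (4), which is already expressed in terms of the pruning threshold. What the two proofs share is an exponential tail estimate and a union bound. Section 6.2 shows that the theorem itself implies Hoeffding's tail estimate.

The direct route also avoids a gap. Claim 1 of [1] is stated as an equivalence, but only one implication holds. For $N=2$ its condition for removing $o_2$ is

$$
\alpha_{t,1}-\alpha_{t,2}>T_t\log\frac1{2\theta_t},
$$

whereas the algorithm requires the larger lead $T_t\log(1/\theta_t-1)$. The valid implication protects the best operation, but termination needs an additional estimate in the reverse direction. Inequality (4) serves both purposes.

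## 5. Conclusion

We derived the PAC guarantee of ASAP from one bound on the softmax odds, without a reduction to a bandit algorithm. The argument also separates the roles of the hypotheses. Survival of the best operation depends on the schedule only through the product $T_t\log\frac1{N\theta_t}$. The growth condition on $\nu_t$ and the size of the expected lead matter only for termination.

## 6. Supplementary Material

### 6.1. Proof of Theorem 2

Let $c=\eta\mathbf L$ and $X_{t,i}=\alpha_{t,i}-\mathbb E\alpha_{t,i}$. The denominator of $\rho_t$ equals $\log\frac1{N\theta_t}$, so the schedule (3) reads

$$
b_t:=T_t\log\frac1{N\theta_t}=c\sqrt{8t\log\frac{\pi^2Nt^2}{3\delta}}. \tag{5}
$$

**Proof of Claim 1.** For a random variable with $|g|\le c$, the function $f(\lambda)=\log\mathbb Ee^{\lambda g}$ satisfies $f(0)=0$, $f'(0)=\mathbb Eg$ and

$$
f''(\lambda)=\frac{\mathbb E[g^2e^{\lambda g}]}{\mathbb E[e^{\lambda g}]}-f'(\lambda)^2\le c^2.
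$$

Thus $f(\lambda)\le\lambda\mathbb Eg+\lambda^2c^2/2$. By independence over time, $\mathbb Ee^{\lambda X_{t,i}}\le e^{\lambda^2c^2t/2}$ for all real $\lambda$. For $x>0$ and $\lambda=x/(4c^2t)$, the Markov and Cauchy–Schwarz inequalities give

$$
\mathbb P\{X_{t,i}-X_{t,1}\ge x\}
\le e^{-\lambda x}\sqrt{\mathbb Ee^{2\lambda X_{t,i}}\;\mathbb Ee^{-2\lambda X_{t,1}}}
\le e^{-x^2/(8c^2t)}. \tag{6}
$$

Taking logarithms shows that (4) fails at $(t,i)$ exactly when $X_{t,i}-X_{t,1}>b_t$. By (5) and (6), the probability that it fails anywhere is at most

$$
\sum_{t\ge1}N\cdot\frac{3\delta}{\pi^2Nt^2}=\frac\delta2. \qquad\blacksquare
$$

**Proof of Theorem 2.** Assume (4). Whenever $o_1$ is tested, $\Delta_{t,i}\ge0$ gives

$$
\frac1{\Phi_{t,1}}=\sum_{o_i\in\mathcal O}R_{t,i}\le\frac1{\theta_t},
$$

so $o_1$ is never pruned. Any other surviving operation therefore satisfies

$$
\Phi_{t,i}\le R_{t,i}\le\frac{e^{-\Delta_{t,i}/T_t}}{\theta_t},
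$$

which is less than $\theta_t$ when $\Delta_{t,i}>2T_t\log(1/\theta_t)$.

Since $\log(1/\theta_t)\sim t$, equation (5) gives $T_t\to0$. Hence all late rounds are active and $2T_t\log(1/\theta_t)=o(t)$. By (2), $\Delta_{t,i}$ exceeds this quantity in some active round, and $o_i$ is pruned by then. The algorithm thus stops and returns $\{o_1\}$. $\blacksquare$

### 6.2. Two complements

Neither of the following remarks is needed for Theorem 2. Both use $u_t=T_t\log(1/\theta_t)$, which satisfies $u_t/b_t\to1$.

**The exact scale of the lead.** *Theorem 2 remains true if the second condition in (2) is weakened to $\limsup_t\Delta_{t,i}/b_t>1$.*

The proof that $o_1$ survives is unchanged. Fix $i\ne1$. For some $\varepsilon>0$, infinitely many active rounds satisfy $\Delta_{t,i}-u_t\ge\varepsilon b_t$. If $o_1$ and $o_i$ both survive forever, then in each such round $R_{t,i}\ge\theta_t$, and hence $X_{t,i}-X_{t,1}\ge\varepsilon b_t$. By (5) and (6), the probability of this inequality tends to zero. So the two operations survive together forever with probability zero. $\blacksquare$

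**The theorem implies Hoeffding's bound.** *Let $Y_1,\dots,Y_n\in[-1,1]$ be independent with mean zero, and let $p=\mathbb P\{\sum_sY_s\ge x\}$ with $x>0$. The statement of Theorem 2 implies $p\le e^{-x^2/(2n)}$.*

Fix $0<y<x$ and a large integer $k$. Take $N=2$, $c=1$, $\tau=\infty$, $\nu_t=1/2$ and $\delta=e^{-ky^2/(2n)}$. In the first $kn$ rounds use the updates $(-Y_s,Y_s)$, running through $k$ independent copies of $(Y_1,\dots,Y_n)$. Afterwards use $(1,-1)$, so that $o_1$ is best.

With probability $p^k$, every copy has sum at least $x$. On this event, for large $k$, we have $\alpha_{t,1}-\alpha_{t,2}\le2n\le b_t$ for all $t\le kn$. Hence $1/\Phi_{t,2}\le2e^{b_t/T_t}=1/\theta_t$, and $o_2$ is not pruned in these rounds. On the same event,

$$
\alpha_{kn,2}-\alpha_{kn,1}\ge2kx>u_{kn}=(2+o(1))ky,
$$

so $o_1$ is pruned by round $kn$. Theorem 2 now gives $p^k\le\delta$, that is, $p\le e^{-y^2/(2n)}$. Letting $y\uparrow x$ completes the proof. $\blacksquare$
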